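# Routing and Placing Non-Ordered Middleboxes in Undirected Networks: A Polylogarithmic Approximation for Arbitrary Monotone Link Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Middleboxes change the rate of the flow that they process, and each link charges its own non-decreasing function of that rate. Ma et al. showed that jointly choosing the route and the placement is NP-hard even without dependencies between middleboxes, and proposed a heuristic. We give a randomized polynomial-time $O(\log^{11} n)$-approximation for a single flow with non-ordered middleboxes in any undirected network, where $n$ is essentially the number of nodes times the number of middleboxes. No server capacity is exceeded, and the link weights may be arbitrary non-decreasing functions. Bandwidth limits apply to each traversal of a link, not to the sum over repeated traversals. The ratio stays polylogarithmic for chains whose traffic profile has a constant number of valleys, and for partial orders that involve a constant number of middleboxes. Unrestricted chains are NP-hard to approximate within any polynomial factor. We also obtain an $O(\log^8 n)$-approximation for the undirected traveling salesman problem with edge-specific monotone load-dependent costs and polynomially bounded integer demands.

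**Index Terms**—NFV, middlebox, approximation algorithm, load-dependent routing

## I. INTRODUCTION

A virtualized middlebox can run on any server with free space, and it may shrink or expand the traffic that it processes. Ma et al. [1] combined these two facts in the Traffic Aware Placement of Interdependent Middleboxes (TAPIM) problem. A flow must find a route with enough server spaces, while the weight of each link depends on the rate at which the flow crosses it. For a predetermined route, they solved the non-ordered and totally-ordered cases exactly. For a free route, they proved NP-hardness and gave a heuristic with no performance guarantee.

The main obstacle is that every link has its own weight function. Suppose that a flow of rate 4 needs two middleboxes that each halve its rate, and that it must cross one of two parallel links. The first link is short and nearly full, with weight 1 at rate 1 and weight 100 at rate 2. The second is long and empty, with weight 10 at both rates. A flow that has passed both middleboxes pays 1, and a flow that has passed only one pays 10. The numbers 10 and 100 can be made arbitrarily large, so being one middlebox behind the optimal route can cost an unbounded factor.

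An instance with $k$ middleboxes can contain $k$ such thresholds. An algorithm must therefore keep up with the optimal route exactly, at every step. Restarting from the source at every threshold can lose a factor of $k$. Solving the pieces of the route separately fails too, because an early piece may take the spaces that a later piece needs.

In this paper, we show that polylogarithmically many detours can make up for all earlier choices, against a continuation that is not yet known. This makes it safe to advance greedily. Our results are listed below. They concern one flow in an undirected network, with bandwidth limits imposed per traversal.

1) For a non-ordered middlebox set and arbitrary non-decreasing link weights, we give a polynomial-time $O(\log^{11} n)$-approximation that respects all space capacities. The ratio is $O(\log^8 n)$ if no middlebox expands the traffic, or if none shrinks it.
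2) For a totally-ordered set whose traffic profile has a constant number $q$ of valleys, the ratio is $O(\log^{6q+5} n)$. Without a bound on $q$, no polynomial ratio is possible unless P = NP, even on a star with linear weights.
3) For a partial order that involves a constant number $m$ of the middleboxes, the ratio is $O(\log^{6m+11} n)$.
4) For a delivery vehicle with edge-specific monotone load-dependent costs and polynomially bounded integer demands, the ratio is $O(\log^8 n)$.

Section II reviews related works, and Section III states the problem. Section IV derives the four results from one routing theorem. Sections V and VI prove that theorem, and Section VII concludes.

## II. RELATED WORKS

Approximation algorithms for service chains have relied on further assumptions. When the rate is constant, placement is a $k$-stroll problem [2], which has a constant-factor approximation [3]. Randomized rounding applies when demands are small compared with capacities [4]. The framework of Bamas et al. [5] adds packing constraints to general dynamic programs, but violates them, by a polylogarithmic factor in quasi-polynomial time. Our algorithm works even when every server has a single space, and it violates no space capacity.

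The closest routing results concern *separable* costs $f(\text{load})\cdot d(u,v)$, with one metric and one function for the whole network. These include minimum latency [3], [6], the node weight dependent TSP of Bossek et al. [7], and the weighted TSP and traveling thief problems studied by Eube et al. [8], [9]. With separable costs, the shortest paths are the same at every load. In our setting they can change completely after each middlebox.

Position-dependent costs go back to Picard and Queyranne [10]. Discontinuous monotone costs, such as weight-restricted passages, have been treated by exact methods [11]. We know of no earlier polylogarithmic guarantee for arbitrary edge-specific monotone costs.

We use several known ideas. Our basic oracle is Garg's $k$-MST algorithm [12]. The recursion is in the spirit of the recursive greedy algorithm of Chekuri and Pál [13]. Lemma 4 applies the random shifts of [14], [15] to a sequence of metrics. The waiting rule in Lemma 3 resembles the halving algorithm of online learning [16]. The new ingredients are the reserve procedure of Lemma 3 and its use in a polynomial-time recursion that keeps exact counts.

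## III. PROBLEM STATEMENT

### A. Middlebox Placement

Let $G=(V,E)$ be an undirected graph in which node $v$ has $sc[v]$ units of space. Each link $e$ has a non-decreasing weight function $w_e$, computable in polynomial time, with non-negative rational or infinite values. Any existing load is part of $w_e$.

A flow has a source $src$, a destination $dst$, an initial rate $r_0$, and $k$ middleboxes with a dependency order. Each middlebox needs one unit of space and multiplies the rate by a given non-negative rational ratio.

A solution is a walk from $src$ to $dst$, which may repeat nodes and links. It applies every middlebox once, in an order consistent with the dependencies, and places at most $sc[v]$ of them at each node $v$. Every traversal of $e$ at rate $r$ costs $w_e(r)$. Let OPT be the minimum total cost, and let $n=\max\{8,|V|(k+1)\}$.

This is the problem of [1] with two changes. First, a link has the same weight function in both directions. Second, we do not impose constraint (7) of [1], which bounds the sum of the rates over all traversals of a link. A limit on each single traversal is expressed by an infinite weight.

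An *$\alpha$-approximation* is a randomized polynomial-time algorithm that, when OPT is finite, returns a solution of cost at most $\alpha\cdot\mathrm{OPT}$ with probability at least $1-1/n$.

### B. Monotone Collection

An instance of *Monotone Collection* consists of:

- a set $\Omega$ of at most $n$ points, where $n\ge 8$, and a subset $\Sigma$ of *slots*;
- $p$ *walkers*, with start points $s_1,\dots,s_p$;
- *demands* $1,\dots,k$, where $k\le n$ and demand $j$ is owned by walker $a(j)$;
- metrics $d_1\ge d_2\ge\dots\ge d_k$ on $\Omega$, in which distances $0$ and $\infty$ are allowed.

A solution assigns distinct slots $o_1,\dots,o_k$ to the demands. Let $\pi_a(j)$ be the slot of the last demand $i\le j$ owned by $a$, or $s_a$ if there is none. The cost of the solution is $\sum_j \mathrm{leg}_j$, where

$$\mathrm{leg}_j=d_j\big(\pi_{a(j)}(j-1),\,o_j\big).$$

We also call the index $j$ a *time*.

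**Theorem 1.** *For every fixed $p$, there are a bound $\alpha_p=O(\log^{3p+5}n)$ and a randomized polynomial-time algorithm with the following behavior. Given an instance with at most $p$ walkers and a budget $\Gamma>0$, it either fails or returns a solution of cost at most $\alpha_p\Gamma$. If a solution of cost at most $\Gamma$ exists, it fails with probability at most $n^{-5}$.*

Theorem 1 gives a $2\alpha_p$-approximation. If the optimum is positive and its longest leg is $d$, then one of $d,2d,\dots,2^{\lceil\log_2 k\rceil}d$ lies between the optimum and twice the optimum. We try these budgets for every positive finite distance $d$. To handle a zero optimum, we also try a budget below the least positive distance divided by $\alpha_p$.

## IV. MIDDLEBOX PLACEMENT WITHOUT PREDETERMINED PATH

Fix an order of the middleboxes, and let $r_i$ be the rate after the first $i$ of them. A *valley* is an interval of indices on which $r_i$ is first non-increasing and then non-decreasing. Either part may be trivial. The order *has $q$ valleys* if $\{0,\dots,k\}$ can be partitioned into $q$ of them.

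**Lemma 1.** *For fixed $q$ and a given order with $q$ valleys, routing and placement in that order has an $O(\log^{6q+5}n)$-approximation. If the rates are monotone, the ratio is $O(\log^8 n)$.*

*Proof.* Create $\min\{sc[v],k\}$ slots at each node $v$, at distance zero from $v$. Let $D_r$ be the shortest-path metric for the weights $w_e(r)$. We must choose distinct slots $y_1,\dots,y_k$ that minimize

$$\sum_{i=0}^k D_{r_i}(y_i,y_{i+1}),\qquad y_0=src,\quad y_{k+1}=dst.$$

Enumerate the $q-1$ slots at which consecutive valleys meet, and remove them from $\Sigma$.

Consider a valley $[i_1,i_2]$ with bottom index $\mu$. One walker starts at $y_{i_1}$ and collects $y_{i_1+1},\dots,y_\mu$. A second starts at $y_{i_2+1}$ and collects $y_{i_2},\dots,y_{\mu+1}$, in this order. Both see non-increasing rates.

Merge the legs of all $2q$ walkers by non-increasing rate, keeping the order of each walker. Let $d_j$ be the metric $D_r$ for the rate $r$ of the $j$th leg. This is a Monotone Collection instance. For the correct enumeration, its optimum is at most OPT.

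It remains to pay for the bottom leg of each valley. Since $r_\mu$ is the least rate in the valley, this leg costs at most the legs of the two walkers plus $D_{r_\mu}(y_{i_1},y_{i_2+1})$. The last term is at most the cost of the optimal solution in that valley. The total is at most $(4\alpha_{2q}+1)\mathrm{OPT}$.

If the rates are monotone, only one walker has demands, so $\alpha_1$ replaces $\alpha_2$. ∎

### A. Non-Ordered Middlebox Set

**Theorem 2.** *In the model of Section III, a non-ordered middlebox set admits an $O(\log^{11}n)$-approximation. If all ratios are at most 1, or all are at least 1, it admits an $O(\log^8 n)$-approximation.*

*Proof.* As in the least-first-greatest-last rule of [1], rearrange the middleboxes of an optimal solution among its positions by increasing ratio. No prefix product increases, so the cost does not increase. This order has one valley, and its rates are monotone in the two special cases. Apply Lemma 1. ∎

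### B. Totally-Ordered Middlebox Set

**Theorem 3.** *In the model of Section III, a totally-ordered set with a fixed number $q$ of valleys admits an $O(\log^{6q+5}n)$-approximation. If $q$ is unrestricted, approximation within $\alpha(n)$ is NP-hard for every polynomial-time computable $\alpha(n)\ge1$, even on a star with $w_e(r)=r$.*

*Proof.* The first claim is Lemma 1. For the second we use a standard reduction, similar to that of [17] for quadratic assignment.

Take a 3-Partition instance with integers $b_1,\dots,b_{3m}\ge2$ and bin size $B$. This problem is strongly NP-complete [18]. Build a star with $m$ leaves, each with $B$ spaces. The center has no space and is both source and destination. Let $r_0=1$ and $X>6m\,\alpha(n)$.

The chain has $3m$ blocks. Block $i$ has $b_i$ middleboxes, with ratios $X,1,\dots,1,1/X$. If a partition exists, each block fits on one leaf and the cost is at most $6m$. Otherwise some block is split between leaves, and some link is crossed at rate $X$. ∎

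### C. Partially-Ordered Middlebox Set

**Theorem 4.** *In the model of Section III, suppose that at most $m$ middleboxes take part in dependencies, where $m$ is fixed. Then there is an $O(\log^{6m+11}n)$-approximation.*

*Proof.* Enumerate the positions of these middleboxes in the order, subject to the dependencies. As in Theorem 2, the others may be put in the remaining positions by increasing ratio. The resulting order has at most $m+1$ valleys. Apply Lemma 1 to each enumerated order. ∎

### D. Load-Dependent Delivery

A vehicle leaves a depot of an undirected graph with $Q$ units, delivers a given integer amount to each node, and returns. It may revisit nodes. Crossing $e$ with load $r$ costs $w_e(r)$, where $w_e$ is non-decreasing.

**Corollary 1.** *This problem has a randomized $O(\log^8(|V|+Q))$-approximation that runs in time polynomial in the input size and $Q$.*

*Proof.* Use one walker, one slot for each unit to be delivered, and $d_j=D_{Q-j+1}$. Serving each node completely on the first visit only lowers the loads. Retracing the route with an empty vehicle at most doubles its cost. ∎

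## V. PLANS, RESERVES AND CELLS

Throughout, $h=\lceil\log_2 n\rceil+1$. Constants in $O(\cdot)$ may depend on $p$.

### A. Plans

The algorithm first decides where the walkers go, and assigns slots to demands only at the end.

A *plan on $(t,t']$* gives each walker a walk whose steps carry non-decreasing time stamps in $(t,t']$. A step from $u$ to $v$ stamped $j$ costs $d_j(u,v)$.

A *base* is a non-decreasing sequence of slot sets $S(j)$. It represents slots that every walker is known to visit by time $j$. The *menu* $M_j$ of demand $j$ consists of $S(j)$ and the slots that walker $a(j)$ visits in the plan by time $j$. The plan is *valid* for the base if

$$\Big|\bigcup_{j\in J}M_j\Big|\ \ge\ t+|J|\qquad\text{for every nonempty }J\subseteq(t,t'].\tag{1}$$

The term $t$ leaves room for the first $t$ demands, whichever slots they take.

**Lemma 2.** *(a) If plans on $(t,t']$ and $(t',t'']$ are valid for the same base and their endpoints match, then their concatenation is valid.*

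*(b) Suppose that a plan on $(0,k]$ starts at $s_1,\dots,s_p$ and is valid for the empty base. Then it yields, in polynomial time, a solution of no greater cost.*

*Proof.* (a) If $J\subseteq(t,t']$, use the first plan. Otherwise let $J'=J\cap(t',t'']$. The menus of $J'$ already contain at least $t'+|J'|\ge t+|J|$ slots.

(b) By Hall's theorem, the menus have distinct representatives. Let walker $a$ own demands $j_1<j_2<\cdots$. List their representatives $y_1,y_2,\dots$ in the order in which $a$ first visits them, and give $y_i$ to demand $j_i$.

The representatives of $j_1,\dots,j_i$ are all visited by time $j_i$, so $y_i$ is too. Hence the steps between $y_{i-1}$ and $y_i$, where $y_0=s_a$, have stamps at most $j_i$. Together they cost at least $d_{j_i}(y_{i-1},y_i)$. ∎

### B. Reserving Slots

Fix a point $x$ and a length $\lambda$. Let $\mathcal T_j$ be the family of slot sets that lie on a closed walk from $x$ of $d_j$-length at most $\lambda$. These families grow with $j$.

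Garg [12] gives a polynomial-time 2-approximation for the cheapest tree that contains a root and $m$ other points. Apply it to the metric $d_j$ on a slot set $X$ and a separate root at $x$, and accept if the tree costs at most $2\lambda$. This gives a deterministic procedure $\mathrm{Find}(j,X,m)$ with two outcomes:

- It returns $m$ slots of $X$ that lie on a closed walk from $x$ of $d_j$-length at most $4\lambda$. We call this walk a *sweep*. It can be performed at time $j$ or later.
- It fails. In this case no member of $\mathcal T_j$ contains $m$ slots of $X$.

The procedure $\mathrm{Reserve}(x,\lambda,t,S)$ takes a fixed slot set $S$ and schedules sweeps at times in $(t,k]$. Let $R=200h$. Start with $Y=\emptyset$ and a clock set to $t+1$. Run one phase for each $g=2^{h-1},2^{h-2},\dots,1$. A phase sets $P=\Sigma\setminus(S\cup Y)$ and repeats the following steps.

1) Call $\mathrm{Find}(t+1,\cdot,g)$ repeatedly to extract disjoint $g$-sets $Q_1,\dots,Q_N$ from $P$, until it fails on the remainder. Discard the remainder, so that $P=\bigcup_i Q_i$.
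2) If $N\le R$, sweep all $Q_i$ at the current clock time, add them to $Y$, and end the phase.
3) Otherwise, sweep $R$ of the $Q_i$, sampled uniformly without replacement, at the current clock time. Do not change $P$ or $Y$.
4) Find the first time $j$, no earlier than the clock, at which $\mathrm{Find}(j,P,\lceil|P|/2\rceil)$ succeeds. Set the clock to $j$, sweep the set found, and move it from $P$ to $Y$. If there is no such time, stop the procedure.

Let $Z(j)$ be the union of the sets swept at times at most $j$.

**Lemma 3.** *Reserve schedules $O(h^3)$ sweeps, at no more than $h^2$ distinct times counting $t+1$. Moreover, fix $j>t$ and sets $A\subseteq B$ with $A\in\mathcal T_{t+1}$ and $B\in\mathcal T_j$. With probability at least $1-n^{-5}$,*

$$\big|(S\cup Z(j))\setminus(B\setminus A)\big|\ \ge\ |S\setminus B|+|A|.\tag{2}$$

In the application, $A$ is what the optimal solution has already collected and $B\setminus A$ is what it collects next. Inequality (2) says that the sweeps are as useful as owning $A$, although neither set is known.

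*Proof.* Step 4 is reached only when $|P|\ge2$, and it at least halves $P$. Thus a phase executes Step 4 at most $h-1$ times and Step 1 at most $h$ times. The two counts follow. Note also that $P$, $Y$, the clock and the sets $Q_i$ do not depend on the samples.

Write $Z=Z(j)$. Since $A\subseteq B$, the left side of (2) equals

$$|S\setminus B|+|Z\setminus(S\cup B)|+|A\cap(S\cup Z)|.$$

It therefore suffices to prove

$$|Z\setminus(S\cup B)|\ \ge\ |A\setminus(S\cup Z)|.\tag{3}$$

Each execution of Step 1 discards at most $g-1$ slots of $A$, because $A\in\mathcal T_{t+1}$. Every slot of the initial $P$ that is not discarded joins $Y$ by the end of the phase. So at the end of phase $g$,

$$|A\setminus(S\cup Y)|\le h(g-1).$$

If all phases end by time $j$, the right side of (3) is zero.

Otherwise, in some phase $g$, a sample was swept by time $j$ and the following Step 4 failed at time $j$. The right side of (3) is then at most $2hg$. This follows from the bound for the preceding phase, or from $n\le g$ in the first phase.

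The failure of Find gives $|B\cap P|<Ng/2$. Hence fewer than $2N/3$ of the sets $Q_i$ have more than $3g/4$ slots in $B$. Call the other sets good. By Hoeffding's inequality for sampling without replacement [19], the sample contains at least $R/6$ good sets, except with probability $e^{-R/18}\le n^{-5}$.

The good sets are disjoint and avoid $S$, and each has at least $g/4$ slots outside $B$. So the left side of (3) is at least $Rg/24\ge2hg$. ∎

### C. Cells

Trying every starting point at every level of a recursion would take quasi-polynomial time. The next lemma provides a few candidates that remain useful while the metric shrinks.

**Lemma 4.** *Given $\rho>0$, a randomized polynomial-time procedure succeeds with probability at least $1-2n^{-2}$. On success it returns cells $U_x\subseteq\Omega\times\{1,\dots,k\}$, one for each $x\in\Omega$, such that:*

*(a) if $(v,j)\in U_x$, then $d_j(v,x)\le(3h+3)\rho$;*

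*(b) each pair $(v,j)$ lies in at most $64h$ cells;*

*(c) for each point $u$, the times can be partitioned into at most $3h+1$ intervals, each with a point $x$ such that $(v,j)\in U_x$ whenever $j$ is in the interval and $d_j(u,v)\le\rho$.*

*Proof.* Draw independent integers $\delta_x\ge0$ with $\Pr[\delta_x\ge i]=2^{-i}$. Define

$$f_j(v,x)=\delta_x-\frac{d_j(v,x)}{\rho},\qquad m_j(v)=\max_x f_j(v,x).$$

Put $(v,j)$ in $U_x$ when $f_j(v,x)\ge m_j(v)-3$. Declare success if (b) holds and every $\delta_x\le3h$. The second condition fails with probability at most $n^{-2}$. When it holds, $0\le m_j(v)\le3h$, which gives (a).

For (b), fix $(v,j)$. We may assume that more than $64h$ points are at finite distance from $v$. Rank them by decreasing $f_j(v,\cdot)$, breaking ties in a fixed order. Condition on the set $T$ of the first $64h$ points and on all shifts outside $T$. Let $\theta$ be the largest value of $f_j(v,\cdot)$ outside $T$.

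The shifts in $T$ are now independent. Each is conditioned only on reaching an integer threshold, at which its value is at least $\theta$. By memorylessness, each value is at least $\theta+4$ with probability at least $1/16$. If this happens for one of them, $(v,j)$ lies in no cell of a point outside $T$. So (b) fails for $(v,j)$ with probability at most $(15/16)^{64h}\le n^{-4}$. There are at most $n^2$ pairs.

For (c), note that $m_j(u)$ is non-decreasing in $j$. Partition the times by $\lfloor m_j(u)\rfloor$. In an interval with first time $j_0$, choose $x$ attaining $m_{j_0}(u)$. If $j$ is in the interval and $d_j(u,v)\le\rho$, then

$$f_j(v,x)\ \ge\ m_{j_0}(u)-1\ >\ m_j(u)-2\ \ge\ m_j(v)-3.\qquad∎$$

## VI. MONOTONE COLLECTION ALGORITHM

We prove Theorem 1 by induction on $p$, and may assume that there are exactly $p$ walkers. Let $\alpha'=\alpha_{p-1}$, with $\alpha'=0$ when $p=1$.

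Set $K=5h^3$, and let $L$ be the least integer with $K^L\ge n^2$. Then $L\le h$. For $0\le\ell\le L+1$, define

$$C_\ell=\Gamma K^{\ell-L},\qquad \rho_\ell=2pC_\ell,\qquad \Lambda_\ell=(3h+3)\rho_\ell .$$

For each $1\le\ell\le L$, obtain cells $U^\ell_x$ from Lemma 4 with $\rho=\rho_\ell$. If one of these constructions fails, the algorithm fails. From now on the cells are fixed.

### A. Algorithm

The main procedure is $\mathrm{Advance}(\ell,z,t_0,S(\cdot),W)$. Here $z$ is a point, $S(\cdot)$ is a base with at most $h^2$ distinct values, and $W$ is a set of point–time pairs. It returns a plan on some interval $(t_0,t]$, possibly empty, in which all walkers start and end at $z$.

Its goal is to get at least as far as any stretch of the optimal solution of cost $C_\ell$. It uses Stage when the walkers of that solution are close together, and Split when they are not.

**Stage$(\ell,x,t,S,W)$**, for a fixed slot set $S$:

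1) Run $\mathrm{Reserve}(x,4\Lambda_\ell,t,S)$ to obtain $Z(\cdot)$.
2) Run $\mathrm{Advance}(\ell-1,x,t,S\cup Z(\cdot),W)$ to obtain a plan on $(t,t']$.
3) At each time $j\le t'$ at which sweeps are scheduled, insert a detour before the steps stamped $j$. Every walker goes to $x$, performs those sweeps, and returns to where it was.

**Split$(\ell,z,t_0,t,S)$**, for a fixed slot set $S$ and $p\ge2$:

1) Enumerate all choices of:
   - a time $t'>t$;
   - points $u_a$ with $d_{t+1}(z,u_a)\le\Lambda_{\ell+1}$;
   - integers $0\le c_a\le k$ with $\sum_a c_a\le|S|-t_0$;
   - a partition of the walkers into two nonempty groups, with $d_{t'}(u_a,u_b)>2C_\ell$ whenever $a$ and $b$ are in different groups.
2) Form one instance for each group. Walker $a$ starts at $u_a$ and keeps its demands in $(t_0,t']$, except the first $c_a$. The slots are those outside $S$ that are within $d_{t'}$-distance $C_\ell$ of a start point of the group. The two slot sets are disjoint.
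3) Apply Theorem 1 for $p-1$ walkers to both instances, with budget $C_\ell$.
4) If both succeed, offer the following plan on $(t,t']$. At time $t+1$, every walker makes one round trip from $z$ for each walker $b$, visiting $u_b$ and then the slots given to the demands of $b$ in $(t_0,t]$. Walker $a$ then goes to $u_a$ and follows its own solution, with the leg of demand $j$ stamped $\max\{j,t+1\}$. It returns to $z$ at time $t'$.

**Advance$(\ell,z,t_0,S(\cdot),W)$:**

1) If $\ell=0$, let $N_j$ be the set of slots within $d_j$-distance $\Lambda_1$ of $z$. For $j=t_0+1,t_0+2,\dots$, as long as $|S(j)\cup N_j|\ge j$, every walker visits all slots of $N_j$ at time $j$ by round trips from $z$. Return this plan.
2) Otherwise set $t=t_0$. If $p\ge2$, perform $h^2$ *split rounds*. A round runs $\mathrm{Split}(\ell,z,t_0,t,S(t+1))$, appends an offered plan with the latest end time, and updates $t$.
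3) Perform $K+5h^2$ *stage rounds*. A round considers every $x$ with $d_{t+1}(z,x)\le2\Lambda_{\ell+1}$ and $W\cap U^\ell_x\ne\emptyset$, and runs $\mathrm{Stage}(\ell,x,t,S(t+1),W\cap U_x^\ell)$. It appends a plan with the latest end time, together with moves from $z$ to $x$ at its first time and back at its last time, and updates $t$.

A round that finds no nonempty plan appends nothing. The procedure stops as soon as $t=k$.

### B. Cost and Time Complexity

**Lemma 5.** *For $0\le\ell\le L$ and every outcome of the random choices, the plan on $(t_0,t]$ returned by Advance has these properties.*

*(a) It is valid for $S(\cdot)$.*

*(b) Just before its steps stamped $j$, each walker is within $d_j$-distance $\Delta_\ell=4\Lambda_{\ell+1}+\alpha'C_\ell$ of $z$.*

*(c) Its cost is at most $F_\ell+2pn\Lambda_1(t-t_0)$, where $F_\ell=O(h^8+h^3\alpha')\,C_\ell$.*

*Proof.* We use induction on $\ell$. For $\ell=0$, the menu of the last demand of $J$ has at least $\max J\ge t_0+|J|$ slots, which gives (a). Parts (b) and (c) hold with $F_0=0$. Now let $\ell\ge1$.

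(a) In a stage, every walker visits $Z(j)$ by time $j$, and $S(t+1)\subseteq S(j)$. So the stage inherits validity from its recursive call.

In a split, every menu contains $S(t+1)$ and the slots given to all kept demands in $(t_0,t]$. The menu of a kept demand also contains its own slot. These assigned slots are distinct and lie outside $S(t+1)$. Thus the menus of a nonempty $J\subseteq(t,t']$ contain at least

$$|S(t+1)|+(t-t_0)+|J|-\sum_a c_a\ \ge\ t+|J|$$

slots. Lemma 2(a) completes the proof of (a).

(b) The distance is at most $\Lambda_{\ell+1}+\alpha'C_\ell$ during a split, and at most $2\Lambda_{\ell+1}+\Delta_{\ell-1}$ during a stage. Both are at most $\Delta_\ell$.

(c) We have $\Lambda_\ell=O(hC_\ell)$ and $\Lambda_{\ell+1}=O(h^4C_\ell)$. A split therefore costs $O(h^4+\alpha')C_\ell$.

Beyond its recursive call, a stage charges each walker for $O(h^3)$ sweeps of length at most $16\Lambda_\ell$, and for at most $h^2$ detours of length at most $2\Delta_{\ell-1}$. These charges total

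$$O(h^4C_\ell+h^2\alpha'C_{\ell-1}).\tag{4}$$

The moves from and to $z$ are within the same bound.

There are $(1+1/h)K$ stage rounds, and the appended plans occupy disjoint time intervals. So we may take

$$\frac{F_\ell}{C_\ell}=\Big(1+\frac1h\Big)\frac{F_{\ell-1}}{C_{\ell-1}}+O(h^7+h^2\alpha').$$

Since $\ell\le h$, the claim follows. ∎

**Lemma 6.** *A call to Advance at level $L$ takes polynomial time.*

*Proof.* A call at recursion depth $i$ is specified by a sequence of $i$ rounds and a sequence of $i$ points whose cells have a common pair. By Lemma 4(b), there are at most $n^2(64h)^i$ such point sequences. The total number of calls is therefore at most

$$(L+1)\,n^2\,(64h\cdot2K)^L=n^2K^{O(L)}=n^{O(1)}.$$

Outside its recursive calls, each call does polynomial work and solves $n^{O(p)}$ instances with fewer walkers. ∎

### C. Progress

Fix a solution $o_1,\dots,o_k$ of cost at most $\Gamma$, and write

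$$o(t,t']=\{o_j:t<j\le t'\},\qquad c(t,t']=\sum_{j=t+2}^{t'}\mathrm{leg}_j .$$

The first leg is omitted from $c(t,t']$, so a single demand has cost zero.

An interval $(t_0,t_1]$ *fits* the call $\mathrm{Advance}(\ell,z,t_0,S(\cdot),W)$ if the following hold for every $j\in(t_0,t_1]$ and every walker $a$:

- **(F1)** $c(t_0,t_1]\le C_\ell$;
- **(F2)** $|S(j)\setminus o(t_0,j]|\ge t_0$;
- **(F3)** $d_j(z,\pi_a(j))\le\Lambda_{\ell+1}$ and $(\pi_a(j),j)\in W$.

**Lemma 7.** *If $(t_0,t_1]$ fits a call at level $\ell$, then the call reaches at least time $t_1$, except with probability $2\ell(t_1-t_0)n^{-5}$.*

*Proof.* For $\ell=0$, (F3) gives $o(t_0,j]\subseteq N_j$. By (F2), $|S(j)\cup N_j|\ge t_0+(j-t_0)=j$, as required.

Let $\ell\ge1$, and put $u_a=\pi_a(t_0+1)$. At time $j$, join walkers $a$ and $b$ if $d_j(u_a,u_b)\le2C_\ell$. This graph only gains edges as $j$ grows. Let $t^*$ be the last time in $(t_0,t_1]$ at which it is disconnected, or $t_0$ if there is none. For $p=1$ we have $t^*=t_0$.

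*The split rounds reach $t^*$.* Suppose that a round starts at $t<t^*$, and write $S=S(t+1)$. Let $t'$ be the last time at most $t^*$ with $S(t')=S$. Let $c_a$ be the number of demands of $a$ in $(t_0,t']$ whose slot $o_j$ lies in $S$. By (F2),

$$\sum_a c_a=|S\cap o(t_0,t']|\le|S|-t_0 .$$

By (F3) and the definition of $t^*$, Split enumerates these values, together with the points $u_a$ and a suitable partition.

We show that both instances have solutions of cost at most $C_\ell$. List the slots of walker $a$ in $o(t_0,t']\setminus S$ in their original order, and give the $i$th of them to the $i$th kept demand of $a$. That demand is the $(i+c_a)$th demand of $a$ after $t_0$. The slot originally served this demand or an earlier one. By monotonicity and the triangle inequality, each new leg costs at most the original legs that it replaces. The total is at most $c(t_0,t']\le C_\ell$, and all these slots lie in the permitted balls.

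So the round reaches $t'$, except with probability $2n^{-5}$. Since $S(\cdot)$ has at most $h^2$ values, $h^2$ successful rounds reach $t^*$.

*The stage rounds reach $t_1$.* First cut $(t_0,t_1]$ greedily into maximal intervals with $c\le C_{\ell-1}$. For each interval $(b,b']$ other than the last, the legs $b+2,\dots,b'+1$ cost more than $C_\ell/K$. These sets of legs are disjoint, so by (F1) there are at most $K$ intervals.

Refine this partition by the changes of $S(\cdot)$ and by the partition of Lemma 4(c) for $u_1$. This leaves at most $K+5h^2$ intervals. It suffices to show that a round starting at $t\ge t^*$, where $t+1$ lies in the interval $(b,b']$, reaches $b'$.

Let $x$ be the point that Lemma 4(c) assigns to this interval, and let $j\in(t,b']$. The graph of walkers is connected at time $j$. By (F1), all positions $\pi_a(i)$ with $t_0<i\le j$ lie on a tree that contains $u_1$ and has $d_j$-length at most

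$$C_\ell+2(p-1)C_\ell\le\rho_\ell .$$

Hence $(u_1,j)$ and all $(\pi_a(j),j)$ lie in $U^\ell_x$, and these points are within $d_j$-distance $\Lambda_\ell$ of $x$. This has three consequences.

1) By (F3), $W\cap U_x^\ell\ne\emptyset$ and $d_{t+1}(z,x)\le2\Lambda_{\ell+1}$. So the round tries $x$.
2) The interval $(t,b']$ satisfies (F1) and (F3) for the recursive call of that stage.
3) The set $o(t_0,j]$ lies on a closed walk from $x$ of $d_j$-length at most $2\Lambda_\ell+2\rho_\ell\le4\Lambda_\ell$. So it belongs to $\mathcal T_j$. Taking $j=t+1$ also gives $o(t_0,t]\in\mathcal T_{t+1}$.

Apply Lemma 3 with $A=o(t_0,t]$, $B=o(t_0,j]$ and $S=S(t+1)=S(j)$. By (F2), it gives

$$|(S\cup Z(j))\setminus o(t,j]|\ \ge\ t_0+(t-t_0)=t .$$

This is (F2) for the recursive call. It holds for all $j\in(t,b']$, except with probability $(b'-t)n^{-5}$. When it holds, $(t,b']$ fits that call, and the induction hypothesis applies.

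*Failure probability.* Conditioned on the past, a round that starts at $t$ misses its target $\tau$ with probability at most $2\ell(\tau-t)n^{-5}$. Up to the first miss, the intervals $(t,\tau]$ are disjoint subsets of $(t_0,t_1]$. Summing proves the lemma. ∎

### D. Proof of Theorem 1

At time $j$, join walkers $a$ and $b$ if $d_j(s_a,s_b)\le2\Gamma$. Let $t^*$ be the last time at which this graph is disconnected, or $0$ if there is none.

If $t^*>0$, partition the walkers into two nonempty groups with no edge between them at time $t^*$. Give each group its demands up to $t^*$, and the slots within $d_{t^*}$-distance $\Gamma$ of its start points. These slot sets are disjoint. If the original instance has a solution of cost at most $\Gamma$, so do both new instances. Solving them by induction gives a valid plan on $(0,t^*]$ of cost at most $2\alpha'\Gamma$.

If $t^*<k$, all walkers move to $s_1$ at time $t^*+1$, at a cost of $O(1+\alpha')\Gamma$. Then run

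$$\mathrm{Stage}\big(L+1,\ s_1,\ t^*,\ \emptyset,\ \Omega\times\{1,\dots,k\}\big).$$

If the combined plan reaches time $k$, return the solution given by Lemma 2. Otherwise fail.

*Success.* For $j>t^*$, all positions of the fixed solution up to time $j$ lie on a tree that contains $s_1$ and has $d_j$-length at most $2p\Gamma$. So $(t^*,k]$ satisfies (F1) and (F3) for the call at level $L$. Lemma 3, with $S=\emptyset$, $A=o(0,t^*]$ and $B=o(0,j]$, gives (F2). By Lemma 7, the plan reaches time $k$.

The total failure probability, including the construction of the cells, is at most

$$2hn^{-2}+2n^{-5}+(2h+1)n^{-4}<\tfrac12 .$$

Independent repetitions reduce it to $n^{-5}$.

*Cost.* The charges at level zero total at most $2pn^2\Lambda_1=O(h^4\Gamma)$. By Lemma 5 and (4), the whole plan costs $O(h^8+h^3\alpha')\Gamma$. Hence

$$\alpha_1=O(h^8),\qquad \alpha_p=O(h^8+h^3\alpha_{p-1})=O(h^{3p+5}).$$

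The running time is polynomial by Lemma 6. ∎

## VII. CONCLUSIONS

We have shown that routing and placing non-ordered middleboxes for one flow in an undirected network can be approximated within a polylogarithmic factor in polynomial time. The result holds for arbitrary non-decreasing link weights and needs no extra server space. It extends to chains with a constant number of valleys and to a constant number of dependent middleboxes, while unrestricted chains are inapproximable.

The exponents are large, and we prove no matching lower bound. The non-ordered problem contains metric TSP, but we have not excluded a constant ratio. Our proofs use the symmetry of the links, and they do not control the bandwidth summed over repeated traversals. Directed networks and that summed constraint are not covered by our results.
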